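# Normal limit of LSE for supercritical AR processes with non-Gaussian innovations using random scaling: a threshold at $\sqrt2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when asymptotic normality of the randomly scaled least squares estimator characterizes Gaussian innovations, for a supercritical autoregressive process with a simple dominant characteristic root $\lambda$. If $|\lambda|<\sqrt2$, then only Gaussian innovations lead to the normal limit. If $|\lambda|\ge\sqrt2$, then we construct non-Gaussian i.i.d. innovations which lead to exactly the same limit distribution, although the convergence is no longer mixing.

## 1 Introduction

It has been known since White [21] and Anderson [2] that the Least Squares Estimator (LSE) of an explosive AutoRegressive (AR) parameter is not governed by a central limit theorem. A few innovations dominate the estimation error, so its limit law depends on their distribution. The normal limits available under random scaling are therefore proved for Gaussian innovations. This paper asks whether that assumption is necessary.

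Let $(Z_n)_{n\in\mathbb N}$ be independent and identically distributed (i.i.d.) random variables with mean $0$ and variance $\sigma^2\in(0,\infty)$. Let $p\in\mathbb N$, let the initial vector $(X_0,\dots,X_{1-p})^\top$ be independent of $(Z_n)_{n\in\mathbb N}$, and put
$$X_n=\vartheta_1X_{n-1}+\dots+\vartheta_pX_{n-p}+Z_n,\qquad n\in\mathbb N. \tag{1.1}$$
Throughout the paper we assume:

**(D)** The polynomial $x^p-\vartheta_1x^{p-1}-\dots-\vartheta_p$ has a simple root $\lambda$ with $|\lambda|>1$, and all its other roots have smaller absolute value.

Then $\lambda$ is real. The other roots may lie inside, on or outside the unit circle. Let $\widehat{\boldsymbol\vartheta}_n$ be an LSE of $\boldsymbol\vartheta=(\vartheta_1,\dots,\vartheta_p)^\top\in\mathbb R^p$ based on $X_{1-p},\dots,X_n$. Let $\mathbf C_n:=(\sum_{k=1}^nX_{k-i}X_{k-j})_{i,j=1}^p$, and let $\mathbf D_n$ be the diagonal part of $\mathbf C_n$. The scaled error is
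$$\mathbf T_n:=\mathbf D_n^{-1/2}\mathbf C_n(\widehat{\boldsymbol\vartheta}_n-\boldsymbol\vartheta),$$
with $\mathbf T_n:=\mathbf 0$ if $\mathbf D_n$ is singular. For $p=1$ this is Anderson's $t$-statistic. For $p=2$ it is the statistic of Barczy, Nedényi and Pap [5].

Put $\kappa:=\operatorname{sign}(\lambda)$ and $\mathbf e:=(1,\kappa,\dots,\kappa^{p-1})^\top$, and let $N$ be standard normal. Consider the following statements as $n\to\infty$, each of which implies the next:
$$\mathbf T_n\to\sigma N\mathbf e\qquad\mathcal F_\infty\text{-mixing}, \tag{1.2}$$
$$\mathbf T_n\xrightarrow{\mathcal D}\sigma N\mathbf e, \tag{1.3}$$
$$\frac{\|\mathbf T_n\|^2}{p\sigma^2}\xrightarrow{\mathcal D}N^2. \tag{1.4}$$
For $p=2$ and Gaussian innovations, Barczy, Nedényi and Pap prove (1.2), illustrate (1.3) by simulation, and base a confidence region on (1.4).

Can any of these statements hold for non-Gaussian innovations? For (1.2), Cramér's decomposition theorem easily gives a negative answer. For (1.3) and (1.4) the answer depends on the size of the dominant root. We prove that

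> *(1.3) and (1.4) characterize Gaussian innovations if and only if $|\lambda|<\sqrt2$,*

see Theorem 3.1. To our knowledge both directions are new, even for $p=1$.

The problem reduces to the equation $g(\lambda t)=g(t)+v(t)(1-g(t)^2)$ for two unknown odd entire functions. The quadratic term tends to double $\log|g|$ when $t$ is multiplied by $\lambda$, while Gaussian tails permit only a factor $\lambda^2$. This is the origin of the condition $\lambda^2\ge2$. The main difficulty is that $v$ is arbitrary, and it may be very small where $g$ is large.

Section 2 reduces the question to one about a random series. Section 3 states the main results, and Section 4 relates them to earlier work. The proofs are in Section 5. Three appendices cover mixing convergence, subharmonic functions and a monotonicity formula.

We use the following notation. The $\sigma$-algebra generated by the initial vector and $Z_1,\dots,Z_n$ is $\mathcal F_n$, and $\mathcal F_\infty:=\sigma(\bigcup_n\mathcal F_n)$. Equality in distribution is denoted by $\overset{\mathcal D}{=}$. We write $L:=|\lambda|$ and $y^\pm:=\max(\pm y,0)$. An entire function is called real if it is real on $\mathbb R$. For a function $F$ on $\mathbb C$, we put $\check F(t):=F(-t)$, and $m(F,r)$ is the mean of $F$ over the disc $\{|t|<r\}$. The letter $C$ denotes positive constants which may change from line to line.

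## 2 Preliminaries on LSE

By the normal equations, the coordinates of $\mathbf T_n$ are
$$T_{n,i}=\frac{\sum_{k=1}^nX_{k-i}Z_k}{\big(\sum_{k=1}^nX_{k-i}^2\big)^{1/2}},\qquad i=1,\dots,p, \tag{2.1}$$
whenever $\mathbf D_n$ is invertible. Put
$$\xi_j:=\frac{\sqrt{\lambda^2-1}}{\sigma}Z_j,\qquad S:=\sum_{j=1}^\infty\lambda^{-j}\xi_j,\qquad S_n:=\sum_{j=1}^n\lambda^{-j}\xi_{n+1-j}.$$
Then $S$ has mean $0$ and variance $1$, and
$$\lambda S=\xi_1+\widetilde S,\qquad\text{where }\widetilde S\overset{\mathcal D}{=}S\text{ is independent of }\xi_1. \tag{2.2}$$

The first lemma is a routine version of the representation in Anderson [2], see also Häusler and Luschgy [16, Chapter 9].

**2.1 Lemma.** *Almost surely, $\lambda^{-n}X_n\to Y:=Y_0+c_0S$, where $c_0\ne0$ is a constant and $Y_0$ is a linear function of the initial vector. The laws of $S$ and $Y$ have no atoms. Moreover,*
$$\mathbf T_n-\sigma\kappa^n\operatorname{sign}(Y)S_n\mathbf e\to\mathbf 0\quad\text{in probability}, \tag{2.3}$$
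*and $S_n$ converges $\mathcal F_\infty$-mixing to the law of $S$.*

**2.2 Lemma.**

(i) *(1.2) holds if and only if $Z_1$ is Gaussian.*

(ii) *(1.4) holds if and only if $S^2\overset{\mathcal D}{=}N^2$.*

(iii) *If $Z_1$ is not Gaussian, then (1.3) holds if and only if $S^2\overset{\mathcal D}{=}N^2$ and $\mathbb P(Y>0)=1/2$.*

## 3 Normal limit of LSE using random scaling

**3.1 Theorem.** *Consider the process (1.1) under assumption (D).*

(i) *If $|\lambda|<\sqrt2$, then each of (1.2), (1.3) and (1.4) holds if and only if $Z_1$ is Gaussian.*

(ii) *If $|\lambda|\ge\sqrt2$, then there is a non-Gaussian law for $Z_1$, with mean $0$ and variance $\sigma^2$, such that*

- *(1.4) holds for every initial vector,*
- *(1.3) holds for the zero initial vector,*
- *(1.2) holds for no initial vector.*

*This law depends only on $\lambda$ and $\sigma$. It has a continuous density lying between $1/2$ and $3/2$ times the density of $\mathcal N(0,\sigma^2)$.*

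The same threshold appears in a characterization of the normal law through stationary AR(1) processes. It requires no moment assumptions.

**3.2 Corollary.** *Let $\rho\in\mathbb R$ with $0<|\rho|<1$. Consider independent random variables $R$ and $\zeta$ such that*
$$\rho R+\zeta\overset{\mathcal D}{=}R\qquad\text{and}\qquad R^2\overset{\mathcal D}{=}N^2 .$$
*These conditions force $R$ and $\zeta$ to be Gaussian if and only if $\rho^2>1/2$.*

Part (i) of Theorem 3.1 rests on the following result, in which no growth condition is placed on $v$.

**3.3 Theorem.** *Let $\lambda\in\mathbb R$ with $1<|\lambda|<\sqrt2$. Let $g$ be an odd real entire function with $\log(1+|g(t)|)=O(|t|^2)$ as $|t|\to\infty$. If there is an entire function $v$ such that*
$$g(\lambda t)=g(t)+v(t)\big(1-g(t)^2\big),\qquad t\in\mathbb C, \tag{3.1}$$
*then $g\equiv0$.*

The conclusion fails for every real $\lambda$ with $|\lambda|\ge\sqrt2$, by Steps 2 and 3 of the proof of Theorem 3.1.

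**3.4 Remark.** The confidence regions
$$\big\{\boldsymbol\theta\in\mathbb R^p:\|\mathbf D_n^{-1/2}\mathbf C_n(\widehat{\boldsymbol\vartheta}_n-\boldsymbol\theta)\|^2\le p\sigma^2\chi^2_1(1-\alpha)\big\}$$
have asymptotic coverage $1-\alpha$ for all $\alpha\in(0,1)$ exactly when (1.4) holds. Here $\chi_1^2(1-\alpha)$ is the $(1-\alpha)$-quantile of $N^2$. (For $p=2$ these are the regions in [5, Remark 3.5], where one degree of freedom should be read in place of two.) Thus exactness at all levels requires Gaussian innovations if and only if $|\lambda|<\sqrt2$. □

**3.5 Remark.** The four processes simulated in [5, Section 5] start from zero, and their dominant roots are approximately $2.30$, $1.62$, $-2$ and $-2$. Part (ii) of Theorem 3.1 applies to all of them. So in each case the weak limit examined there is shared by a non-Gaussian model, while the mixing limit proved there is not. □

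## 4 Discussion on related results

First we discuss the literature on explosive autoregressions. For Gaussian innovations, normal limits under random scaling were obtained by Anderson [2] for $p=1$, and by Jeganathan [18], among others, for higher orders. Mixing convergence was proved by Häusler and Luschgy [16, Example 8.10] for $p=1$, and by Barczy, Nedényi and Pap [5] for $p=2$.

For general i.i.d. innovations, limit laws are described by random series in [2], [16], Datta [8] and Touati [20]. Recently Blumensaat [6] extended Anderson's representation to dependent innovations. He removes the factor $\operatorname{sign}(Y)$ under a symmetry condition, and obtains a normal limit for Gaussian ARMA innovations. These results pass from the innovations to the limit law, whereas Theorem 3.1 solves the inverse problem for the normal limit.

Without the factor $\operatorname{sign}(Y)$ in (2.3), Cramér's theorem would settle the inverse problem. This is what happens for symmetric innovations, and for fixed-design regressions with a few dominant observations, see Halkiewicz [15, Section 2]. In our setting one learns only the law of $S^2$.

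Many laws satisfy $S^2\overset{\mathcal D}{=}N^2$. They were described by Roberts and Geisser [19], and they include the skew-normal laws of Azzalini [4]. Geisser [11] characterized normality by imposing chi-squared laws on more than one square at a time. Corollary 3.2 concerns the square of a single infinite linear form.

Next we turn to Theorem 3.3. Equation (3.1) is a generalized Schröder equation. If $v$ is small compared with $g$ in the sense of Nevanlinna theory, then transcendental solutions have order $\log2/\log|\lambda|$, see Gundersen et al. [13]. Equation (3.1) also makes the $\pm1$-points of $g$ forward invariant under multiplication by $\lambda$. Halburd, Korhonen and Tohge [14] proved Picard-type theorems under such invariance for functions of order zero. Neither result suffices here, since both $g$ and $v$ may have order two.

Our proof borrows three ideas. Replacing entire functions by subharmonic scaling limits is the method of Azarin [3] and of Eremenko and Sodin [9]. Putting an invariant measure on a space of rescalings goes back to Furstenberg, see [10]. The monotonicity formula in Appendix C is a planar form of the one by Alt, Caffarelli and Friedman [1].

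Finally, the examples in Theorem 3.1(ii) are obtained by perturbing the normal law, and we do not describe all examples. We also do not treat processes with several roots of maximal absolute value.

## 5 Proofs

**Proof of Lemma 2.1.** Write $X_n=\overline X_n+\sum_{j=1}^n\psi_{n-j}Z_j$. Here $\overline X_n$ solves (1.1) without innovations, and $\sum_{k\ge0}\psi_kz^k=(1-\vartheta_1z-\dots-\vartheta_pz^p)^{-1}$. By (D) and partial fractions, $\lambda^{-n}\overline X_n$ converges to a linear function of the initial vector, and $\lambda^{-k}\psi_k$ converges to a non-zero constant. Since $\sum_jL^{-j}|Z_j|<\infty$ almost surely, dominated convergence gives the first assertion.

By Lévy's theorem, a convergent series of independent random variables has no atoms if the product of the largest atom masses of its terms is zero. This applies to $S$. As $Y_0$ is independent of $S$, the variable $Y$ has no atoms either.

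Write $X_k=\lambda^k(Y+\eta_k)$, where $\eta_k\to0$ almost surely. By the Toeplitz lemma,
$$\lambda^{-2(n+1-i)}\sum_{k=1}^nX_{k-i}^2\to\frac{Y^2}{\lambda^2-1}\quad\text{almost surely}.$$
Further,
$$\lambda^{-(n+1-i)}\sum_{k=1}^nX_{k-i}Z_k=\frac{\sigma YS_n}{\sqrt{\lambda^2-1}}+R_n,\qquad R_n^2\le\sum_{k=1}^nL^{k-n-1}\eta_{k-i}^2\sum_{k=1}^nL^{k-n-1}Z_k^2 .$$
In the last product, the first sum tends to $0$ almost surely and the second has bounded expectation. Since $(S_n)$ is bounded in $L^2$, (2.1) yields (2.3).

For fixed $l$, the variable $\sum_{j=1}^{n-l}\lambda^{-j}\xi_{n+1-j}$ is independent of $\mathcal F_l$. It converges in distribution to $S$, and its difference from $S_n$ tends to $0$. This proves (A.1) for events in $\bigcup_l\mathcal F_l$, and hence, by approximation, for events in $\mathcal F_\infty$. □

**Proof of Lemma 2.2.** By (2.2) and Cramér's theorem, $S$ is Gaussian if and only if $Z_1$ is.

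(i) If $S$ is Gaussian, apply Lemma 2.1 separately on $\{Y>0\}$ and on $\{Y<0\}$ to get (1.2). Conversely, assume (1.2), condition on one of these events having positive probability, and let $n\to\infty$ through even values. It follows that $S$ or $-S$ is Gaussian.

(ii) By (2.3), the left-hand side of (1.4) converges in distribution to $S^2$.

(iii) By (ii), we may assume $S^2\overset{\mathcal D}{=}N^2$. The laws $\mathbb P^S$ and $\mathbb P^{-S}$ then have average $\mathcal N(0,1)$, and they differ because $S$ is not Gaussian. Along even and odd $n$, the limit laws of $\kappa^n\operatorname{sign}(Y)S_n$ are
$$\mathcal N(0,1)\pm\big(\mathbb P(Y>0)-\tfrac12\big)\big(\mathbb P^S-\mathbb P^{-S}\big).$$
The assertion follows from (2.3). □

In the remaining proofs we use the following form of (3.1):
$$1+g(\lambda t)=u(t)(1+g(t)),\qquad\text{where }u:=1+v(1-g). \tag{5.1}$$

**Proof of Theorem 3.1.** There are five steps. The first uses Theorem 3.3, which is proved independently below.

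*Step 1 (proof of part (i)):* By Lemma 2.2, it suffices to show that $S^2\overset{\mathcal D}{=}N^2$ forces $\xi_1$ to be Gaussian. Under this condition $S$ has all exponential moments, and so does $\xi_1$, by (2.2). Hence
$$g(t):=e^{-t^2/2}\,\mathbb E\sinh(tS),\qquad u(t):=e^{-(\lambda^2-1)t^2/2}\,\mathbb Ee^{t\xi_1}$$
are real entire functions, and $g$ is odd. Since $\mathbb E\cosh(tS)=e^{t^2/2}$ and $|\sinh z|\le\cosh(\operatorname{Re}z)$, we have
$$\mathbb Ee^{tS}=e^{t^2/2}(1+g(t)),\qquad|g(t)|\le e^{(\operatorname{Im}t)^2/2}.$$
Now (2.2) gives $1\pm g(\lambda t)=u(\pm t)(1\pm g(t))$. These two identities imply (3.1) with $v:=(u-\check u)/2$. By Theorem 3.3, $g\equiv0$. Thus $u\equiv1$, and $\xi_1$ is Gaussian.

*Step 2 (a family of solutions of (3.1)):* From now on let $L\ge\sqrt2$. For $\beta\in[0,\pi]$ and a small $\varepsilon\in(0,1)$, put
$$v(t):=\frac{\varepsilon}{2t}\Big(\cos\beta\,\sin^4\frac t6+\sin\beta\,\sin^6\frac t6\Big).$$
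This is a non-zero odd real entire function. Since $|\sin z|\le\min(1,|z|)e^{|\operatorname{Im}z|}$,
$$|v(t)|\le\varepsilon\min(|t|^3,|t|^{-1})\,e^{|\operatorname{Im}t|}. \tag{5.2}$$
In Steps 2–5, constants and smallness conditions on $\varepsilon$ depend only on $\lambda$.

Consider the odd holomorphic functions on the unit disc which are real on $(-1,1)$ and bounded in absolute value by $1$, with the supremum metric. Map $g$ to the function
$$t\mapsto g(t/\lambda)+v(t/\lambda)\big(1-g(t/\lambda)^2\big).$$
By Schwarz's lemma, the image is bounded by $L^{-1}+6\varepsilon$, and the map has Lipschitz constant at most $(1+6\varepsilon)/L$. For small $\varepsilon$ it therefore has a unique fixed point $g$.

Repeated use of (3.1) extends $g$ to an odd real entire solution of (3.1). It is non-zero because $v$ is. For each $t$, the value $g(t)$ is continuous in $\beta$. By uniqueness, the solution for $\beta=\pi$ is the negative of the solution for $\beta=0$.

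*Step 3 (growth of the solutions):* Let $|\operatorname{Im}t|\le1$. By (5.2), $\sum_{j\ge1}|v(\lambda^{-j}t)|\le C\varepsilon$. We have $g(\lambda^{-j}t)\to0$ as $j\to\infty$, and
$$|g(\lambda^{1-j}t)-g(\lambda^{-j}t)|\le2|v(\lambda^{-j}t)|\qquad\text{whenever }|g(\lambda^{-j}t)|\le1.$$
For small $\varepsilon$, downward induction on $j$ gives $|g(t)|\le1$.

Put $M(y):=1+\sup_{|\operatorname{Im}t|\le y}|g(t)|$, so that $M(1)\le2$. By (3.1) and (5.2), for $y\ge1$,
$$M(Ly)\le M(y)+e^yM(y)^2\le e^{2y}M(y)^2 .$$
Since $2\le L^2$, this gives
$$\frac{\log M(L^{k+1})}{L^{2k+2}}\le\frac{\log M(L^k)}{L^{2k}}+2L^{-k-2},\qquad k\ge0 .$$
Hence $\log M(L^k)\le CL^{2k}$. Consequently there is a constant $C_1$ such that $g$ and $u=1+v(1-g)$ satisfy
$$|g(t)|\le2e^{C_1(\operatorname{Im}t)^2},\qquad|u(t)-1|\le C_1\varepsilon\,e^{C_1(\operatorname{Im}t)^2},\qquad t\in\mathbb C. \tag{5.3}$$

*Step 4 (construction of the innovations):* Fix $\varepsilon$ so small that also $\sqrt2C_1\varepsilon\le1/2$. Put $\delta:=(4C_1)^{-1/2}$, $s:=\lambda^2-1\ge1$ and $H(t):=u(\delta t)-1$. Define
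$$h(y):=\mathbb E\,H\Big(\frac ys+\frac{\mathrm iN}{\sqrt s}\Big),\qquad y\in\mathbb R .$$
By (5.3), $h$ is continuous and $|h|\le C_1\varepsilon\,\mathbb Ee^{N^2/4}\le1/2$. It is real, because $H$ is real and $N$ is symmetric.

Let $\varphi_s$ be the density of $\mathcal N(0,s)$, and let $N'$ be an independent copy of $N$. For real $t$,
$$\int_{\mathbb R}e^{ty}h(y)\varphi_s(y)\,dy=e^{st^2/2}\,\mathbb Eh(st+\sqrt sN')=e^{st^2/2}\,\mathbb EH\Big(t+\frac{N'+\mathrm iN}{\sqrt s}\Big)=e^{st^2/2}H(t).$$
The last equality is the mean value property of $H$, since $N'+\mathrm iN$ is rotation invariant.

Thus the positive function $(1+h)\varphi_s$ has Laplace transform $e^{st^2/2}u(\delta t)$. By analytic continuation this holds for all $t\in\mathbb C$. As $u(t)=1+O(t^3)$ near $0$, the function is a probability density with mean $0$ and variance $s$. It is not Gaussian, since $u\not\equiv1$. Let it be the density of $\xi_1$, and put $Z_1=\sigma\xi_1/\sqrt s$.

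By iterating (5.1),
$$\mathbb Ee^{\mathrm iyS}=e^{-y^2/2}\prod_{j=1}^\infty u(\mathrm i\delta\lambda^{-j}y)=e^{-y^2/2}\big(1+g(\mathrm i\delta y)\big),\qquad y\in\mathbb R .$$
The number $g(\mathrm i\delta y)$ is purely imaginary, so $\mathbb E\cos(yS)=e^{-y^2/2}$. This means that $S^2\overset{\mathcal D}{=}N^2$. By Lemma 2.2, (1.4) holds and (1.2) fails for every initial vector.

*Step 5 (choice of $\beta$):* By the inversion formula of Gil-Pelaez [12],
$$\mathbb P(S>0)-\frac12=\frac1\pi\int_0^\infty e^{-y^2/2}\,\frac{\operatorname{Im}g(\mathrm i\delta y)}{y}\,dy .$$
By (5.3) and the bound $|g(t)|\le|t|$ on the unit disc, the integral is continuous in $\beta$. It takes opposite values at $\beta=0$ and $\beta=\pi$, so it vanishes for some $\beta$. For this $\beta$ and the zero initial vector we have $Y=c_0S$, hence $\mathbb P(Y>0)=1/2$. Lemma 2.2(iii) gives (1.3). □

**Proof of Corollary 3.2.** Put $\lambda:=1/\rho$, so that $\lambda R\overset{\mathcal D}{=}R+\lambda\zeta$. Step 1 above uses only this relation and the law of the square, so it applies if $\rho^2>1/2$. If $\rho^2\le1/2$, take $R:=\widetilde S$ and $\zeta:=\rho\xi_1$ with the law from Step 4. □

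**Proof of Theorem 3.3.** Suppose that $g\not\equiv0$. Then $v$ is odd. It is also non-zero, since otherwise $g(t)=g(\lambda^{-k}t)\to0$ for every $t$. We reach a contradiction in six steps. The last two are needed only for $\lambda<0$.

We use the conventions of Appendix B. Relations between functions on $\mathbb C$ are meant almost everywhere (a.e.), unless stated otherwise.

*Step 1 (scaling limits and an invariant measure):* To a pair $x=(U,V)$ of subharmonic functions on $\mathbb C$ we attach
$$G:=\max(U,\check U),\qquad G_L:=G(L\,\cdot),\qquad W:=U(\lambda\,\cdot)-U .$$
Let $\mathcal X$ be the set of pairs such that
$$V=\check V,\qquad U(\bar t)=U(t),\qquad G\ge0,\qquad m(G,1)=1,\qquad W\text{ is subharmonic}.$$
It is closed in $L^1_{\rm loc}\times L^1_{\rm loc}$, and hence is a Polish space. The formulas
$$\tau(x):=\log m(G,L)\ge0,\qquad\Theta x:=e^{-\tau(x)}\big(U(L\,\cdot),V(L\,\cdot)\big)$$
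define a continuous function $\tau$ and a continuous map $\Theta:\mathcal X\to\mathcal X$.

Put $a_k:=m(\log\max(|1+g|,|1-g|),L^k)$. These numbers are positive and non-decreasing, they tend to infinity, and $a_k\le CL^{2k}$. Define
$$x_k=(U_k,V_k):=a_k^{-1}\big(\log|1+g(L^k\,\cdot)|,\ \log|v(L^k\,\cdot)|\big).$$
By (5.1) and $\max(|1+g|,|1-g|)\ge1$, we have $x_k\in\mathcal X$. Also $\Theta x_k=x_{k+1}$ and $\tau(x_k)=\log(a_{k+1}/a_k)$.

There is a $k_0$ such that every $x=x_k$ with $k\ge k_0$ satisfies
$$m(V,r)\ge0,\qquad m(|U|+|V|,r)\le16\,m(G,Lr),\qquad r\ge1. \tag{5.4}$$
The first bound holds because $v$ is non-constant. Next, $m(U,r)\ge U(0)=0$ gives $m(|U|,r)\le2m(G,r)$. Finally, (3.1) gives $V\le G_L+G+|U|+|\check U|+1$ for large $k$, so $m(|V|,r)\le2m(V^+,r)\le14\,m(G,Lr)$.

Let $\Pi_n:=n^{-1}\sum_{k=k_0}^{k_0+n-1}\delta_{x_k}$. For all $j,n\in\mathbb N$,
$$\int\log m(G,L^j)\,d\Pi_n=\frac1n\sum_{k=k_0}^{k_0+n-1}\log\frac{a_{k+j}}{a_k}\le\frac{\min(j,n)}{n}\log\frac{a_{k_0+n+j}}{a_{k_0}}\le Cj .$$
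For $A>0$, consider the set of $x\in\mathcal X$ which satisfy (5.4) and $\log m(G,L^j)\le Aj^3$ for all $j$. By Markov's inequality, its $\Pi_n$-measure is at least $1-C/A$. By Lemma B.1(i), it is compact. So $(\Pi_n)$ is tight.

Every weak limit point $\Pi$ of $(\Pi_n)$ is $\Theta$-invariant. Since $\tau\ge0$ is continuous and $a_k\le CL^{2k}$,
$$\int\tau\,d\Pi\le2\log L. \tag{5.5}$$
Moreover, $\Pi$ is carried by the closed set $\mathcal X_0$ of subsequential limits of $(x_k)$.

Every $x\in\mathcal X_0$ satisfies (5.4). At almost every point it also obeys two rules:

- **(R1)** The maximum of $U,\ \check U,\ 0$ is attained at least twice.
- **(R2)** The maximum of $W,\ V+\check U,\ 0$ is attained at least twice. The same holds for $\check W,\ V+U,\ 0$.

Indeed, if three complex numbers sum to zero, then their two largest absolute values differ by a factor of at most $2$. Apply this to $(1+g)+(1-g)-2=0$ and to $u-v(1-g)-1=0$. Then pass to an a.e. convergent subsequence and use $a_k\to\infty$.

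By (5.5) and the ergodic decomposition theorem, there is an ergodic $\Theta$-invariant probability measure $\nu$ on $\mathcal X_0$ with
$$\bar\tau:=\int\tau\,d\nu\le2\log L .$$
In Steps 2–4, $\nu$ is any such measure, and "a.s." refers to $\nu$. We repeatedly use the fact that an event $E$ with $E\subset\Theta^{-1}E$ agrees with $\Theta^{-1}E$ up to a null set, and so has probability $0$ or $1$.

*Step 2 (pairs of functions with disjoint supports):* Call a measurable map $x\mapsto F^x\in L^1_{\rm loc}$ *covariant* if $F^{\Theta x}=e^{-\tau(x)}F^x(L\,\cdot)$ a.s. Let $F_1,F_2$ be covariant, even, non-negative and subharmonic, with $F_1F_2=0$. We claim that one of the following holds.

- (a) A.s., at least one of $F_1,F_2$ vanishes identically.
- (b) We have $\bar\tau=2\log L$. A.s., $F_1=c_1Q^+$ and $F_2=c_2Q^-$, where $Q(t)=\operatorname{Re}(e^{\mathrm i\alpha}t^2)$, and the numbers $c_1,c_2>0$ and $\alpha\in\mathbb R$ may depend on $x$.

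Let $I(r):=\int_{|t|<r}|\nabla F_1|^2\int_{|t|<r}|\nabla F_2|^2$. Then $I^{\Theta x}(r)=e^{-4\tau(x)}I^x(Lr)$, so
$$\{I(r)>0\}\subset\{I(Lr)>0\}=\Theta^{-1}\{I(r)>0\}.$$
Hence either $I\equiv0$ a.s., or a.s. $I(r)>0$ for all $r>0$. In the first case one of $F_1,F_2$ is constant, which gives (a).

In the second case fix $r$ and put $J:=\log I(r)$. Then
$$J\circ\Theta-J=\gamma+4(2\log L-\tau),\qquad\gamma:=\log\frac{I(Lr)}{L^8I(r)},$$
and $\gamma\ge0$ by Lemma C.1. By the ergodic theorem, $(J\circ\Theta^n-J)/n$ converges a.s. to $\int\gamma\,d\nu+4(2\log L-\bar\tau)$. By invariance, it converges to $0$ in probability. Therefore $\bar\tau=2\log L$ and $\gamma=0$ a.s. Taking $r=L^j$ for $j\in\mathbb Z$, we see that the monotone function $I(r)/r^8$ is a.s. constant. Lemma C.1 gives (b).

*Step 3 (a.s. $G_L\ge G$):* The function $\Psi:=\max(W,\check W)$ is covariant, even and subharmonic. Clearly $\Psi\ge G_L-G$. By (R1), equality holds on $\{G>0\}$. In particular,
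$$\Psi=G_L-G\qquad\text{on the open set }O:=\{\Psi<0\}. \tag{5.6}$$
It suffices to show that $O$ is a.s. empty.

Let $K$ be the closed support of $\Delta(U+\check U)$. Since $W+\check W=(U+\check U)(L\,\cdot)-(U+\check U)$ is subharmonic, $K^x\subset L^{-1}K^x=K^{\Theta x}$. Apply the last observation of Step 1 to the events $\{K\cap D\ne\emptyset\}$, where $D$ runs through a countable base of open discs. It follows that $K=L^{-1}K$ a.s.

On each component of $\mathbb C\setminus K$, both $U$ and $\check U$ are harmonic. Either $G\equiv0$ there, or (R1) gives $U=\check U$ on a non-empty open subset and hence on the whole component. In both cases $G$ is harmonic there. Thus a.s. both $G$ and $G_L$ are harmonic off $K$.

On $O$ we have $W<0$ and $\check W<0$, so (R2) gives $U=\check U=-V$. As $U$, $\check U$ and $V$ are subharmonic, they are harmonic on $O$. Hence $O\cap K=\emptyset$, and (5.6) shows that $\Psi$ is harmonic on $O$. By Lemma B.1(iii),
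$$\Delta\Psi^+\ge\mathbb 1_{\{\Psi\ge0\}}\Delta\Psi=\Delta\Psi .$$
So $\Psi^-=\Psi^+-\Psi$ is subharmonic, and Step 2 applies to $(\Psi^+,\Psi^-)$.

In case (b), (5.6) gives $G(L^{k+1}t)-G(L^kt)=c_2L^{2k}Q(t)$ on $\{Q<0\}$ for all $k\ge0$. This contradicts $G\ge0$, so (a) holds. Since $m(\Psi,r)\ge m(G,Lr)-m(G,r)\ge0$ for all $r$, the identity $\Psi^+\equiv0$ also forces $\Psi^-\equiv0$. Hence $\Psi\ge0$ a.s.

*Step 4 (identification of the scaling limits):* By the ergodic theorem, a.s.
$$m(G,L^k)=\exp\sum_{j=0}^{k-1}\tau(\Theta^jx)\le L^{2k+o(k)} .$$
Since $L^2<2$, it follows that $2^{-k}G(L^k\,\cdot)\to0$ in $L^1_{\rm loc}$. By (5.4), the series
$$B:=\sum_{k=0}^\infty2^{-k-1}V(L^k\,\cdot)$$
converges in $L^1_{\rm loc}$. Its sum is covariant, even and subharmonic, and it satisfies $m(B,1)\ge0$ and $V=2B-B(L\,\cdot)$.

On $\{G>0\}$ we have $U=\check U=G$ and $W\le G_L-G$. So (R2) and Step 3 give $V+G\le\max(W,0)\le G_L-G$, that is,
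$$V\le G_L-2G\qquad\text{on }\{G>0\}. \tag{5.7}$$
By Step 3, multiplication by $L$ maps $\{G>0\}$ into itself, up to a null set. Summing (5.7) along the points $L^kt$ with weights $2^{-k-1}$, we obtain $B\le-G$ on $\{G>0\}$.

Thus $B^+G=0$. We have $G\not\equiv0$, and then $m(B,1)\ge0$ shows that $B^+\not\equiv0$. Step 2 yields $\bar\tau=2\log L$ and, a.s.,
$$B^+=c'Q^+,\qquad G=cQ^-,$$
with $c'>0$. The normalization $m(G,1)=1$ gives $c=2\pi$. Consequently,
$$V=dQ\quad\text{on }\{Q>0\},\qquad\text{where }d:=(2-L^2)c'>0 .$$

The set $\{Q>0\}$ consists of two opposite sectors of opening $\pi/2$, and $\max(U,\check U)=0$ on it. By the maximum principle, $U$ vanishes identically on one of these sectors. Call it $\Sigma$. On $\Sigma$ we have $V+U=dQ>0$, so (R2) gives $\check W=dQ$:
$$U(-\lambda t)-U(-t)=dQ(t),\qquad t\in\Sigma. \tag{5.8}$$
If $\lambda>0$, then (5.8) implies $U(-L^kt)\to\infty$ for a.e. $t\in\Sigma$, whereas $U\le0$ on $-\Sigma$. This proves the theorem for $\lambda>0$.

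From now on let $\lambda=-L$. Then the first term in (5.8) vanishes, and hence
$$U=0\ \text{ on }\Sigma,\qquad U=-dQ\ \text{ on }-\Sigma,\qquad U=-cQ\ \text{ on }\{Q\le0\}. \tag{5.9}$$
The sector $-\Sigma=\{U<0\}$ is symmetric about the real axis, so $Q(t)=\operatorname{Re}t^2$. Furthermore,
$$(2-L^2)c\le d\le(1-L^{-2})c. \tag{5.10}$$
The lower bound follows from $m(V,1)\ge0$ and (5.7). For the upper bound, note that near a boundary ray of $\Sigma$,
$$W=-dL^2Q+\big(c(L^2-1)-dL^2\big)Q^- .$$
Since $W$ is subharmonic, the coefficient of $Q^-$ is non-negative.

*Step 5 (all zeros of $1-g^2$ lie on the two lines $\{Q=0\}$):* Let $\mathcal U$ be the set of functions (5.9) with $Q=\operatorname{Re}t^2$ and $c=2\pi$, where $d$ satisfies (5.10) and $\Sigma$ is either component of $\{Q>0\}$. This set is compact in $L^1_{\rm loc}$.

By Step 4, no ergodic measure on $\mathcal X_0$ has $\bar\tau<2\log L$. By (5.5), almost every ergodic component of $\Pi$ therefore has $\bar\tau=2\log L$, and Step 4 applies to it. Hence $\Pi(U\in\mathcal U)=1$ for every limit point $\Pi$. With a bounded metric on $L^1_{\rm loc}$, the Cesàro means of $\operatorname{dist}(U_k,\mathcal U)$ thus tend to $0$. So there is a set $\mathcal K\subset\mathbb N$ of density one such that
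$$\operatorname{dist}(U_k,\mathcal U)\to0\qquad\text{as }k\to\infty,\ k\in\mathcal K. \tag{5.11}$$

As $g$ is odd, it suffices to consider a point $b$ with $g(b)=-1$. By (5.1), $g(\lambda^kb)=-1$ for all $k\ge0$, and so $1+g(-\lambda^kb)=2$.

Suppose that $Q(b)>0$. Choose a subsequence of $\mathcal K$ of constant parity along which $U_k\to U\in\mathcal U$. The two points $(-1)^{k+1}b$ and $(-1)^kLb$ are then fixed, and $U_k$ is positive at both. One of them lies in $-\Sigma$, where $U<0$. This contradicts Lemma B.1(i).

Suppose that $Q(b)<0$. Choose $r_0>0$ such that $Q<0$ on $\{|t-b|\le3r_0\}$, and put $g_k:=g(\lambda^k\,\cdot)$. For $r\in[r_0,2r_0]$, let $n_k(r)$ be the number of zeros of $1-g_k^2$ in $\{|t-b|<r\}$, counted with multiplicity. By (5.1) and Jensen's formula,
$$1\le n_k(r)\le n_{k+1}(r)\le CL^{2k}. \tag{5.12}$$

By (5.11), as $k\to\infty$ in $\mathcal K$,
$$a_k^{-1}\log|1+g_k|\to-cQ,\qquad a_k^{-1}\log|1+g_{k+1}|\to-cL^2Q$$
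in $L^1$ on the disc $\{|t-b|<3r_0\}$. Both limits are positive and harmonic there. By Lemma B.1(ii), outside a set of radii $r$ whose measure tends to $0$, we have $|g_{k+1}|>|g_k|>1$ at every point of the circle $|t-b|=r$.

For such an $r$, Rouché's theorem shows that $g_{k+1}-g_k$ has as many zeros in the disc as $g_{k+1}$, and that $1-g_{k+1}^2$ has twice as many. By (3.1), $1-g_k^2$ divides $g_{k+1}-g_k$. Hence $n_{k+1}(r)\ge2n_k(r)$. Since $\mathcal K$ has density one,
$$\frac1{r_0}\int_{r_0}^{2r_0}\log n_k(r)\,dr\ge k\log2-o(k).$$
This contradicts (5.12), because $L^2<2$. Thus $Q(b)=0$.

*Step 6 (the spacing of the zeros):* By (5.11), we may let $k\to\infty$ along a subsequence on which $U_k$ converges to a function (5.9). Choose $\omega=\pm e^{\mathrm i\pi/4}$ so that $z\mapsto\omega z$ maps the fourth quadrant onto $\Sigma$. Then $Q(\omega z)=-\operatorname{Im}z^2$. Put $f_\pm(z):=1\pm g(\omega z)$.

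By Step 5, all zeros of $f_\pm$ in the half-plane $\{\operatorname{Re}z>0\}$ are real. So $f_\pm(z)/\overline{f_\pm(\bar z)}$ extends to a zero-free holomorphic function there. Hence
$$f_\pm(z)=\overline{f_\pm(\bar z)}\,e^{-2\pi\mathrm i\phi_\pm(z)},\qquad\operatorname{Re}z>0, \tag{5.13}$$
where $\phi_\pm$ are holomorphic, and real on $(0,\infty)$.

We have $a_k^{-1}\log|f_\pm(L^kz)|=U_k(\pm\omega z)$. In the first quadrant both of these functions tend to $c\operatorname{Im}z^2$. In the fourth quadrant they tend to $0$ and $d\operatorname{Im}z^2$, respectively. By (5.13),
$$\frac{2\pi}{a_k}\operatorname{Im}\phi_+(L^kz)\to c\operatorname{Im}z^2,\qquad\frac{2\pi}{a_k}\operatorname{Im}\phi_-(L^kz)\to(c+d)\operatorname{Im}z^2$$
in $L^1_{\rm loc}$ on the half-plane. These functions are harmonic, so their derivatives converge locally uniformly. By the Cauchy–Riemann equations, locally uniformly in $y>0$,
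$$\frac{\pi L^k}{a_k}\phi_+'(L^ky)\to cy,\qquad\frac{\pi L^k}{a_k}\phi_-'(L^ky)\to(c+d)y. \tag{5.14}$$

Next we check that, for every $y>0$,
$$\phi_-(y)\in\mathbb Z\quad\Longrightarrow\quad\phi_+(y)\in\mathbb Z\ \text{ or }\ \phi_+(Ly)\in\mathbb Z. \tag{5.15}$$
If $\phi_-(y)\in\mathbb Z$, then $f_-(y)$ is real by (5.13), and so is $f_+(y)=2-f_-(y)$. If $f_+(y)\ne0$, then (5.13) gives $\phi_+(y)\in\mathbb Z$. If $f_+(y)=0$, then $g(-L\omega y)=-1$ by (5.1). In that case $f_+(Ly)=2$, and so $\phi_+(Ly)\in\mathbb Z$.

Let $y_{k,0}<y_{k,1}<\cdots$ be the successive points $y\in[1,2]$ with $\phi_-(L^ky)\in\mathbb Z$. By (5.14), for each fixed $j$ the point $y_{k,j}$ exists for large $k$ and tends to $1$, and $\phi_-(L^ky_{k,j})-\phi_-(L^ky_{k,0})=j$. Put $q:=c/(c+d)$. Cauchy's mean value theorem and (5.14) give
$$\phi_+(L^ky_{k,j})-\phi_+(L^ky_{k,0})\to jq,\qquad\phi_+(L^{k+1}y_{k,j})-\phi_+(L^{k+1}y_{k,0})\to jL^2q .$$
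Along a further subsequence, $\phi_+(L^ky_{k,0})$ and $\phi_+(L^{k+1}y_{k,0})$ converge modulo $1$, say to $\alpha_1$ and $\alpha_2$. By (5.15), every integer $j\ge0$ satisfies
$$\alpha_1+jq\in\mathbb Z\qquad\text{or}\qquad\alpha_2+jL^2q\in\mathbb Z .$$

By (5.10) and $L^2<2$, we have $0<d/c<\min(1/2,\,L^2-1)$. So $2/3<q<1<L^2q<2$, and none of $q$, $2q$, $L^2q$ is an integer. The second alternative therefore cannot hold for two consecutive values of $j$, so the first holds for some $j$. But then the first fails for $j+1$ and $j+2$, and the second must hold for both. This contradiction completes the proof. □

# Appendices

## A Mixing convergence

Random vectors $\boldsymbol\zeta_n$ converge *$\mathcal F_\infty$-mixing* to a probability law $\mu$ if
$$\mathbb E\big(\mathbb 1_Ef(\boldsymbol\zeta_n)\big)\to\mathbb P(E)\int f\,d\mu \tag{A.1}$$
for all $E\in\mathcal F_\infty$ and all bounded continuous functions $f$, see [16, Chapter 3]. As in (1.2), the limit may be written as a random vector with law $\mu$ which is independent of $\mathcal F_\infty$.

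## B Subharmonic functions

We call $F\in L^1_{\rm loc}$ subharmonic if $\Delta F\ge0$ in the sense of distributions. Pointwise values refer to its classical subharmonic representative, which is upper semicontinuous. For $F$ subharmonic on $\mathbb C$, the mean $m(F,r)$ is non-decreasing in $r$, and it tends to infinity unless $F$ is harmonic. The latter exception does not occur for the functions $\log|v|$ and $\log\max(|1+g|,|1-g|)$ in Step 1 of the proof of Theorem 3.3: the first equals $-\infty$ at $0$, and the second is non-negative and non-constant.

**B.1 Lemma.**

(i) *A family of subharmonic functions which is bounded in $L^1_{\rm loc}$ is relatively compact in $L^1_{\rm loc}$. If subharmonic functions $F_k$ converge to $F$ in $L^1_{\rm loc}$, then $\limsup_kF_k\le F$ at every point.*

(ii) *If subharmonic functions $F_k$ converge in $L^1$ on $\{|t-b|<3r_0\}$ to a harmonic function $F$, then*
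$$\int_{r_0}^{2r_0}\sup_{|t-b|=r}|F_k(t)-F(t)|\,dr\to0 .$$

(iii) *If $F$ is subharmonic, then $\Delta F^+\ge\mathbb 1_{\{F\ge0\}}\Delta F$.*

**Proof.** For (i), see Hörmander [17, Theorem 4.1.9].

Part (iii) follows from Kato's inequality in the form of Brezis and Ponce [7, Theorem 1.1]. Their theorem gives the inequality for the parts of the two measures which do not charge polar sets. This suffices, because $\Delta F^+\ge0$ and $\Delta F$ charges no polar subset of $\{F>-\infty\}$.

For (ii), let $\mu_k$ be the restriction of $\Delta F_k/(2\pi)$ to $\{|t-b|<5r_0/2\}$. Its total mass tends to $0$. Put $P_k(t):=\int\log|t-z|\,\mu_k(dz)$. The functions $F_k-P_k$ are harmonic on this disc and converge to $F$ in $L^1$, hence uniformly on $\{|t-b|\le2r_0\}$. Moreover,
$$\sup_{|t-b|=r}|P_k(t)|\le\int\Big(C+\big|\log|r-|z-b||\big|\Big)\,\mu_k(dz).$$
The integral of the right-hand side over $r\in[r_0,2r_0]$ is at most $C\mu_k(\mathbb C)$. □

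## C A monotonicity formula

The following is the planar formula of Alt, Caffarelli and Friedman [1], adapted to even functions. We include the proof because we need the case of equality and do not assume continuity.

**C.1 Lemma.** *Let $F_1,F_2$ be even non-negative subharmonic functions on $\mathbb C$ with $F_1F_2=0$ a.e. Suppose that $I_i(r):=\int_{|t|<r}|\nabla F_i|^2>0$ for all $r>0$ and $i=1,2$. Then $I_1(r)I_2(r)/r^8$ is non-decreasing. If it is constant, then $F_1=c_1Q^+$ and $F_2=c_2Q^-$, where $Q(t)=\operatorname{Re}(e^{\mathrm i\alpha}t^2)$, for some $\alpha\in\mathbb R$ and $c_1,c_2>0$.*

**Proof.** Locally bounded subharmonic functions belong to $W^{1,2}_{\rm loc}$. Hence, for a.e. $r$, the functions $\theta\mapsto F_i(re^{\mathrm i\theta})$ may be taken absolutely continuous. They are $\pi$-periodic and their product is zero. Let $\ell_i$ be the length of the positivity set of the $i$-th function within one period, so that $\ell_1+\ell_2\le\pi$. Let $\|\cdot\|$ denote the norm of $L^2([0,2\pi],d\theta)$.

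Test $\Delta F_i\ge0$ against $F_i$ times a radial cut-off function. For a.e. $r$ this gives
$$I_i(r)\le\int_0^{2\pi}F_i\,r\partial_rF_i\,d\theta .$$
In particular $\ell_1,\ell_2>0$. Each arc on which $F_i$ is positive has length at most $\ell_i$. By the Cauchy–Schwarz inequality and Wirtinger's inequality on these arcs,
$$I_i(r)\le\|F_i\|\,\|r\partial_rF_i\|\le\frac{\ell_i}{\pi}\|\partial_\theta F_i\|\,\|r\partial_rF_i\|\le\frac{\ell_i}{2\pi}\big(\|\partial_\theta F_i\|^2+\|r\partial_rF_i\|^2\big)=\frac{\ell_i}{2\pi}\,rI_i'(r).$$
Therefore $r(\log I_1I_2)'\ge2\pi(\ell_1^{-1}+\ell_2^{-1})\ge8$, which proves monotonicity.

If $I_1I_2/r^8$ is constant, then all these inequalities are equalities for a.e. $r$. Thus $\ell_1=\ell_2=\pi/2$ and $r\partial_rF_i=2F_i$, so $F_i$ is homogeneous of degree two. Equality in Wirtinger's inequality shows that its angular part is a single sine arch of length $\pi/2$ in each period. The two arches are disjoint, which gives the stated form. □

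## References

[1] H. W. Alt, L. A. Caffarelli and A. Friedman (1984). Variational problems with two phases and their free boundaries. *Trans. Amer. Math. Soc.* 282, 431–461.

[2] T. W. Anderson (1959). On asymptotic distributions of estimates of parameters of stochastic difference equations. *Ann. Math. Statist.* 30, 676–687.

[3] V. Azarin (2009). *Growth Theory of Subharmonic Functions.* Birkhäuser.

[4] A. Azzalini (1985). A class of distributions which includes the normal ones. *Scand. J. Statist.* 12, 171–178.

[5] M. Barczy, F. Nedényi and G. Pap. Mixing convergence of LSE for supercritical AR(2) processes with Gaussian innovations using random scaling. arXiv:2101.01590.

[6] K. S. Blumensaat (2026). Asymptotics of an explosive autoregression under dependence. arXiv:2606.09531.

[7] H. Brezis and A. C. Ponce (2004). Kato's inequality when $\Delta u$ is a measure. *C. R. Acad. Sci. Paris, Ser. I* 338, 599–604.

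[8] S. Datta (1995). Limit theory and bootstrap for explosive and partially explosive autoregression. *Stochastic Process. Appl.* 57, 285–304.

[9] A. Eremenko and M. Sodin (1992). The value distribution of meromorphic functions and meromorphic curves from the point of view of potential theory. *St. Petersburg Math. J.* 3, 109–136.

[10] H. Furstenberg (2008). Ergodic fractal measures and dimension conservation. *Ergodic Theory Dynam. Systems* 28, 405–422.

[11] S. Geisser (1973). Normal characterizations via the squares of random variables. *Sankhyā Ser. A* 35, 492–494.

[12] J. Gil-Pelaez (1951). Note on the inversion theorem. *Biometrika* 38, 481–482.

[13] G. G. Gundersen, J. Heittokangas, I. Laine, J. Rieppo and D. Yang (2002). Meromorphic solutions of generalized Schröder equations. *Aequationes Math.* 63, 110–135.

[14] R. Halburd, R. Korhonen and K. Tohge (2014). Holomorphic curves with shift-invariant hyperplane preimages. *Trans. Amer. Math. Soc.* 366, 4267–4298.

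[15] S. M. S. Halkiewicz (2026). Exact inference in fixed-effect regressions with concentrated identifying variation. arXiv:2608.04839.

[16] E. Häusler and H. Luschgy (2015). *Stable Convergence and Stable Limit Theorems.* Springer.

[17] L. Hörmander (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.

[18] P. Jeganathan (1988). On the strong approximation of the distributions of estimators in linear stochastic models, I and II: stationary and explosive AR models. *Ann. Statist.* 16, 1283–1314.

[19] C. Roberts and S. Geisser (1966). A necessary and sufficient condition for the square of a random variable to be gamma. *Biometrika* 53, 275–278.

[20] A. Touati (1996). Vitesse de convergence en loi de l'estimateur des moindres carrés d'un modèle autorégressif (cas mixte). *Ann. Inst. H. Poincaré Probab. Statist.* 32, 211–230.

[21] J. S. White (1958). The limiting distribution of the serial correlation coefficient in the explosive case. *Ann. Math. Statist.* 29, 1188–1197.
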